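# Adversarial Task Assignment with Replication: Near-Optimal Randomized Commitment against Any Number of Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving a task to several workers is the standard protection against unreliable ones. When an adversary can disable workers, choosing these teams becomes a Stackelberg game in which even the attacker's best response is NP-hard. Existing methods for the general game either forbid replication or carry no guarantee.

We study this game with heterogeneous tasks, any budget, and any number $\tau$ of attacked workers out of $n$. A task succeeds either when some surviving worker completes it or when an optimally weighted vote is correct. For a defender who commits to a randomized assignment and hides its realization, we give a polynomial-time approximation scheme whenever proficiencies are bounded away from the useless level or workers have no capacity limits. Without either assumption, the scheme takes quasi-polynomial time. When the attacker sees the assignment, we show that the exact problem is $\Sigma_2^p$-complete under the completion rule. Under either assumption, we still obtain a $(1-\varepsilon)$-approximation for that problem in polynomial time, up to an additive loss of $O_\varepsilon(\log\binom n\tau+\log^2 n)$ times the largest task utility.

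## 1 Introduction

Crowdsourcing platforms, robot teams and distributed systems all divide valuable tasks among workers who may fail or be attacked. Hajaj and Vorobeychik [1] modeled this as a game: a defender assigns $m$ tasks to $n$ workers under a budget, and an attacker then disables $\tau$ workers. For heterogeneous tasks, they proved strong NP-hardness with one worker per task, observed that replication can help, and proposed a heuristic for it. They left open all budgets larger than $m$. An earlier version [2] considered randomized assignments against a single attack, and deferred the replication of heterogeneous tasks to future work.

Replication changes the nature of the game. Without it, the attacker removes the $\tau$ most valuable workers. With it, the attacker looks for survivors whose tasks overlap as much as possible. For perfect workers this is Minimum $k$-Union, for which only polynomial approximation factors are known [3]. The usual method of alternating best responses is therefore unavailable.

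We first consider commitment to a randomized assignment, as is standard in security games. We compute a $(1-\varepsilon)$-optimal commitment for arbitrary utilities, budget and $\tau$ (Theorem 1). The guarantee is multiplicative even when almost all workers are attacked, and every realization obeys the capacities and the budget. The running time is polynomial if proficiencies are bounded away from the useless level, or if there are no capacities. It is quasi-polynomial otherwise. The polynomial scheme also covers task-specific monotone submodular payoffs, provided that workers have a constant number of distinct skills.

The idea is to compress both players' options. After rounding, the workers fall into $d$ types, where $d$ is logarithmic in the polynomial cases. Attacks and teams become vectors of $d$ counts. Rounding each count separately would leave $(\log n)^{d}$ vectors, which is too many. We show that $n\,2^{O(d)}$ attacks and $m\,2^{O(d)}$ teams suffice, without relaxing $\tau$. A single linear program then approximates the game.

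We next return to the model of [1], where the attacker sees the assignment. Under the completion rule this problem is $\Sigma_2^p$-complete (Theorem 2). The integer program of [1] therefore has no polynomial-time constructible extension to replication unless $\mathrm{NP}=\Sigma_2^p$. Nevertheless, in the polynomial cases our linear program yields a near-optimal deterministic assignment whenever the optimum is large relative to a single task (Theorem 3).

**Related Work.** The closest papers are [1] and [2]. The latter computes optimal randomized assignments for $\tau=1$ without capacities, when tasks are homogeneous or receive one worker each. Schwartz and Tokekar [4] allow replication and arbitrary $\tau$ for identical, perfect workers of capacity one. They give an exponential algorithm and a heuristic for visible assignments. With one worker per task and $\tau=n-1$, the visible problem is cardinality-constrained machine covering, which has a quasi-polynomial scheme [5].

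A second line of work concerns robust submodular optimization. Constant factors are known for selecting a set from which an adversary deletes a limited number of elements [6], and for randomizing against an explicit list of scenarios [7]. Wang and Wang [8] give a 2-approximation for a randomized interdiction game whose follower problem is hard. Randomized commitment itself is studied in [9, 10]. Fong [11] shows that a related resiliency problem is $\Pi_2^p$-hard. There the assignment is chosen after the failures, and the input contains explicit combinatorial constraints. Our input consists only of numbers.

We borrow three ideas. Enumerating rounded vectors of bounded sum is due to Chekuri and Khanna [12]. Independent rounding followed by random deletion is a form of contention resolution [13]. Replacing a mixed strategy by samples follows Althöfer [14].

## 2 Model

The input lists a set $W$ of $n$ workers and a set $T$ of $m$ tasks. Task $t$ has utility $u_t\ge0$, and $u_{\max}=\max_t u_t$. Worker $w$ has proficiency $p_w$ and integer capacity $c_w\le m$. An *assignment* gives each task a team $S_t\subseteq W$, such that $w$ belongs to at most $c_w$ teams and $\sum_t|S_t|\le B$. The budget $B$ is an arbitrary integer.

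The attacker disables $\tau$ workers, leaving a set $R$ of $n-\tau$ survivors. The defender receives
$$u(S,R)=\sum_{t\in T}u_t\,f_t(S_t\cap R),$$
where $f_t\in[0,1]$ is the success probability and $f_t(\emptyset)=0$. We consider two rules.

- **Completion.** One successful worker suffices, so $f_t(S)=1-\prod_{w\in S}(1-p_w)$.
- **Voting.** Each task has a uniformly random binary label, which workers report correctly with independent probabilities $p_w\ge1/2$. For $S\neq\emptyset$, $f_t(S)$ is the accuracy of the best decision rule, namely majority with log-odds weights [15].

The game is zero-sum. Its values under deterministic and randomized commitment are
$$\mathrm{OPT}_{\rm det}=\max_S\min_R u(S,R)\ \le\ \mathrm{OPT}=\max_{\mathcal D}\min_R\ \mathbb E_{S\sim\mathcal D}\,u(S,R).$$
In the second game the attacker knows $\mathcal D$ but not $S$. An algorithm outputs $\mathcal D$ as a procedure for sampling from it.

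Fix a nondecreasing function $\varphi$ with $\varphi(\eta)\to0$ as $\eta\to0$. We call $f$ *stable* if
$$\mathbb E f(S')\ge(1-\varphi(\eta))f(S)$$
for every $S$ and every random $S'\subseteq S$ that omits each member with probability at most $\eta$. The omissions may be correlated arbitrarily. Workers form $q$ *skill classes* if every $f_t$ depends only on the number of team members from each class.

Our polynomial-time results cover three cases.

- **(a)** For a constant $p_0>0$, either the rule is completion and all $p_w\ge p_0$, or it is voting and all $p_w\ge 1/2+p_0$. Capacities are arbitrary.
- **(b)** The rule is completion or voting, and all $c_w=m$. Proficiencies are arbitrary.
- **(c)** The $f_t$ are arbitrary monotone stable functions given by oracles, and there is a constant number of skill classes. Capacities are arbitrary.

We discard workers with $c_w=0$, and under completion also those with $p_w=0$, keeping $\tau$ unchanged. If at most $\tau$ workers remain or $B=0$, the optimum is zero. We therefore assume $n>\tau$ and $1\le B\le mn$.

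Throughout, $1/\varepsilon\ge20$ is an integer, and $o_\varepsilon(1)$ tends to zero with $\varepsilon$ at a rate depending only on $\varphi$. Constants in $O_\varepsilon(\cdot)$ may also depend on $p_0$ in case (a) and on $q$ in case (c). For a vector $z$ we write $|z|=\sum_i z_i$.

## 3 Randomized assignments

We begin by checking that both rules tolerate the loss of a few team members.

**Proposition 1.** *Every monotone submodular function with $f(\emptyset)=0$, including the completion rule, is stable with $\varphi(\eta)=\eta$. The voting rule is monotone and stable with $\varphi(\eta)=O(\eta^{1/4})$.*

*Proof.* For submodular $f$, order $S$ and let $\Delta_w\ge0$ be the marginal value of $w$ over its predecessors. Then $f(S)=\sum_{w\in S}\Delta_w$ and $f(S')\ge\sum_{w\in S'}\Delta_w$. Taking expectations proves the first claim.

Voting is monotone because a rule may ignore votes. Put $\gamma_w=2p_w-1$ and $I(S)=\sum_{w\in S}\gamma_w^2$. Let $a(S)$ be the optimal accuracy, with $a(\emptyset)=1/2$. For $S'\subseteq S$,
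$$1-a(S)\le e^{-I(S)/2},\qquad a(S)-a(S')\le\sqrt{I(S\setminus S')}.\tag{1}$$
The first bound is Hoeffding's inequality for majority with weights $\gamma_w$. For the second, $2a(S)-1$ is the total variation distance between the distributions of the votes under the two labels. This distance is subadditive over independent groups of votes. By the Bhattacharyya bound it is at most $(1-\prod_{w\in S}(1-\gamma_w^2))^{1/2}\le\sqrt{I(S)}$.

Let $S\ne\emptyset$. If $I(S)\le\eta^{-1/2}$, then (1) and Jensen's inequality give $\mathbb E[a(S)-a(S')]\le\eta^{1/4}$. Otherwise, Markov's inequality gives $I(S')\ge I(S)/2$ with probability at least $1-2\eta$. The expected loss is then at most $2\eta+e^{-\eta^{-1/2}/4}$. Finally, $\Pr[S'=\emptyset]\le\eta$ and $f(S)\ge1/2$, so these additive bounds give the claim. ∎

Next, we round the instance.

**Proposition 2.** *We can lower proficiencies and capacities so that $\mathrm{OPT}$ falls by a factor of at most $1-o_\varepsilon(1)$ and the following hold.*

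1. *There are $O_\varepsilon(1)$ skill classes in cases (a) and (c), and $O_\varepsilon(\log 2mn)$ for any instance with either rule.*
2. *Capacities are unchanged in case (b). Otherwise they are rounded to the form $\lceil(1+\varepsilon)^j\rceil$.*

*Every assignment for the rounded instance is feasible in the original one, where it does at least as well against every attack.*

*Proof.* The last statement holds because both rules are monotone in the proficiencies. For voting, a better worker can simulate a worse one.

*Completion.* Let $p^*$ be the $(\tau+1)$-st largest proficiency. Assigning one uniformly random worker to the best task guarantees $p^*u_{\max}/n$. Attacking the best $\tau$ workers shows that $\mathrm{OPT}\le mnp^*u_{\max}$.

Cap all proficiencies at $P=mn^2p^*/\varepsilon$. Consider playing the one-worker strategy with probability $\varepsilon$ and the original optimal strategy otherwise. If a capped worker survives, this earns at least $\varepsilon Pu_{\max}/n\ge\mathrm{OPT}$. If none survives, it earns at least $(1-\varepsilon)\mathrm{OPT}$.

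Now set proficiencies below $\varepsilon p^*/(mn^2)$ to zero, which loses at most $\varepsilon p^*u_{\max}/n\le\varepsilon\,\mathrm{OPT}$. Round the others down to powers of $1-\varepsilon$. This is equivalent to omitting each worker independently with probability at most $\varepsilon$, so stability bounds the loss. The positive proficiencies now span a ratio of $O((mn^2/\varepsilon)^2)$, or $O(1/p_0)$ in case (a).

*Voting.* Put $\gamma'_w=0$ if $\gamma_w<\varepsilon/n$. Otherwise let $\gamma'_w$ be the largest power of $1-\varepsilon$ that is at most $(1-\varepsilon)\gamma_w$. Fix a nonempty team $S$. If $I(S)\ge\varepsilon^{-1/2}$, its accuracy after rounding is $1-o_\varepsilon(1)$ by (1). If not, the Kullback–Leibler divergence from the original votes to the rounded votes is at most
$$\sum_{w\in S}\frac{(\gamma_w-\gamma'_w)^2}{1-\gamma_w'^2}\le4\varepsilon I(S)+\varepsilon^2=O(\sqrt\varepsilon).$$
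By Pinsker's inequality, any decision rule loses $O(\varepsilon^{1/4})$ in accuracy. The loss is also multiplicative because $f(S)\ge1/2$. The positive $\gamma'_w$ span a ratio of $O(n/\varepsilon)$, or $O(1/p_0)$ in case (a).

*Capacities.* If $(1+\varepsilon)^j\le c_w<(1+\varepsilon)^{j+1}$, replace $c_w$ by $\lceil(1+\varepsilon)^j\rceil$. An overloaded worker keeps a uniformly random subset of its tasks of the permitted size. It drops each task with probability at most $\varepsilon$, and stability applies. ∎

Until the statement of Theorem 1 we work in the rounded instance. A *type* consists of all workers with a given skill class and capacity. There are $d\le n$ nonempty types. Type $i$ has $n_i$ workers of capacity $c_i$, and its *supply* is $A_i=c_in_i$.

A *count vector* is an integer vector $z=(z_1,\dots,z_d)$ with $0\le z_i\le n_i$. We treat the budget as resource $0$ by writing $A_0=B$ and $z_0=|z|$. A *plan* consists of count vectors $(z_t)_{t\in T}$ with
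$$\sum_t z_{tr}\le A_r\qquad(r=0,\dots,d).$$
Every assignment determines a plan. Conversely, we *realize* a plan by placing each type in a uniformly random cyclic order and handing its workers out consecutively to the tasks. No task receives a worker twice, and no worker exceeds its capacity. Each team is uniformly random among the sets with its count vector.

Let $F_t(z,k)=u_t\,\mathbb E f_t(S\cap R)$, where $S$ and $R$ are independent uniformly random sets with count vectors $z$ and $k$. The value is the same if either set is fixed. A realized plan thus earns $\sum_tF_t(z_t,k)$ against *every* survivor set with count vector $k$.

**Proposition 3.** *$F_t$ is nondecreasing in both arguments, and:*

1. *If $Z\le z$ is a random count vector with $\mathbb EZ\ge(1-\eta)z$, then $\mathbb EF_t(Z,k)\ge(1-\varphi(\eta))F_t(z,k)$.*
2. *If $k'\le(1+\varepsilon)k$, then $F_t(z,k)\ge(1-\varphi(\varepsilon))F_t(z,k')$.*

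*Proof.* Monotonicity follows by choosing nested random sets. For part 1, draw $S$ with counts $z$, and then a uniformly random subset $S'$ with counts $Z$. Given $S$ and $R$, each member of $S\cap R$ is omitted with probability at most $\eta$, so stability applies. For part 2, note that $F_t$ is symmetric in its arguments and $\min(k,k')\ge(1-\varepsilon)k'$ coordinatewise. Apply part 1 and monotonicity. ∎

We now compress the two players' options. Both proofs use the fact that at most $(e(C+1))^d$ nonnegative integer vectors in dimension $d$ have sum at most $Cd$.

The first list contains the attacks that matter. We cannot simply round the numbers of survivors down, since the value may collapse after one additional attack.

**Proposition 4.** *We can list a set $\mathcal K$ of $n\cdot O(1/\varepsilon)^d$ count vectors, each with sum at least $n-\tau$, with the following property. For every count vector $k$ with $|k|=n-\tau$, some $k'\in\mathcal K$ satisfies $k'\le(1+\varepsilon)k$.*

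*Proof.* Given $k$, let $J=\{i:(1+\varepsilon)k_i\ge n_i\}$ and $K=\sum_{i\notin J}k_i$. Put $h=\max\{1,\lfloor\varepsilon K/d\rfloor\}$ and
$$k'_i=\begin{cases}n_i,&i\in J,\\ h\lfloor(1+\varepsilon)k_i/h\rfloor,&i\notin J.\end{cases}$$
Then $k'$ is a count vector and $k'\le(1+\varepsilon)k$. If $h=1$, then $k'\ge k$. If $h>1$, then
$$\sum_{i\notin J}k'_i\ge(1+\varepsilon)K-dh\ge K.$$
In both cases $|k'|\ge|k|$.

Since $h\ge\varepsilon K/(2d)$, the integers $k'_i/h$ for $i\notin J$ sum to at most $4d/\varepsilon$. We enumerate $J$, $h\le n$ and these integers, and keep the count vectors with sum at least $n-\tau$. ∎

The second list contains the teams that matter. Each task is rounded with a precision proportional to its overall share of the resources.

**Proposition 5.** *We can list a set $\mathcal Z$ of $m\cdot O(1/\varepsilon)^d$ count vectors, including $0$, with the following property. For every plan $(z_t)$ there are $z'_t\in\mathcal Z$ with $z'_t\ge z_t$ and*
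$$\sum_tz'_{tr}\le(1+3\varepsilon)A_r\qquad(r=0,\dots,d).$$

*Proof.* Let $\sigma_t$ be the least positive multiple of $1/m$ such that
$$\sigma_t\ge\frac{|z_t|}B+\frac1d\sum_{i=1}^d\frac{z_{ti}}{A_i}.$$
Then $\sigma_t\le2$ and $\sum_t\sigma_t\le3$. Define
$$\mu_{ti}=\varepsilon\sigma_t\min\{A_i,B/d\},\qquad a_{ti}=\lceil z_{ti}/\mu_{ti}\rceil,\qquad z'_{ti}=\min\{n_i,\lfloor a_{ti}\mu_{ti}\rfloor\}.$$
As $z_{ti}$ is an integer, $z_{ti}\le z'_{ti}\le z_{ti}+\mu_{ti}$. The resource bounds follow from $\sum_t\mu_{ti}\le3\varepsilon A_i$ and $\sum_{t,i}\mu_{ti}\le3\varepsilon B$. Moreover,
$$\sum_ia_{ti}\le d+\frac1{\varepsilon\sigma_t}\sum_i\Big(\frac{z_{ti}}{A_i}+\frac{d\,z_{ti}}B\Big)\le d+\frac d\varepsilon .$$
The vector $z'_t$ is determined by $\sigma_t$, which has $2m$ possible values, and by $(a_{ti})_i$. Enumerating these gives $\mathcal Z$. ∎

It remains to coordinate the tasks. We would like to draw their count vectors independently, but this fails for tasks that consume much of one resource. Call $z$ *bulky* if $z_r>\varepsilon^2A_r$ for some $r$. A type with $c_i\ge\varepsilon^{-2}$ never causes this, because $z_i\le n_i$. Let $\nu$ be the number of types with $c_i<\varepsilon^{-2}$. At most
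$$b=\min\{m,\ 2(\nu+1)/\varepsilon^2\}$$
of the vectors $z'_t$ in Proposition 5 are bulky.

A *mode* $M$ selects at most $b$ tasks and prescribes a vector in $\mathcal Z$ for each. Under $M$, a selected task is *permitted* only its prescribed vector. Every other task is permitted all non-bulky vectors in $\mathcal Z$. The following program has nonnegative variables $x_M$ and $y_{Mtz}$, the latter for permitted $z$:
$$\begin{aligned}\max\ \ &V\\ \text{s.t. }\ &\textstyle\sum_Mx_M=1,\quad \sum_zy_{Mtz}=x_M&&\forall M,t,\\ &\textstyle\sum_{t,z}z_r\,y_{Mtz}\le(1+3\varepsilon)A_r\,x_M&&\forall M,r,\\ &\textstyle\sum_{M,t,z}F_t(z,k)\,y_{Mtz}\ge V&&\forall k\in\mathcal K.\end{aligned}\tag{2}$$

**Proposition 6.** *The value of (2) is at least $\mathrm{OPT}$.*

*Proof.* Draw an assignment from an optimal distribution and round its plan by Proposition 5. Let $M$ select the bulky tasks and prescribe their rounded vectors. Set $x_M=\Pr[M]$ and $y_{Mtz}=\Pr[M\text{ and }z'_t=z]$. The first two lines of constraints hold.

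For $k\in\mathcal K$, the optimal distribution earns at least $\mathrm{OPT}$ against every set with counts $k$, because $|k|\ge n-\tau$. Averaging over these sets gives $\mathbb E\sum_tF_t(z_t,k)\ge\mathrm{OPT}$. Replacing $z_t$ by $z'_t$ cannot decrease the sum. ∎

---

**Algorithm 1: Randomized assignment**

1. Solve (2).
2. Draw a mode $M$ with probability $x_M$.
3. Independently for each task, draw $Z_t=z$ with probability $y_{Mtz}/x_M$. Task $t$ now has $Z_{ti}$ positions of type $i$. Let $L_r=\sum_tZ_{tr}$.
4. For each resource $r$ with $L_r>A_r$, mark a uniformly random set of $L_r-A_r$ of the positions that use $r$. Every position uses resource $0$.
5. Delete the marked positions and realize the resulting plan.

---

Every output is feasible. We next show that little is deleted.

**Proposition 7.** *Conditioned on $M$ and $Z_t$, each position of task $t$ is deleted with probability at most $10\varepsilon$.*

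*Proof.* Given $M$, the selected tasks are deterministic. The other terms of $L_r$ are independent and lie in $[0,\varepsilon^2A_r]$. After conditioning also on $Z_t$, the mean of $L_r$ is therefore at most $(1+3\varepsilon+\varepsilon^2)A_r$. Its variance is at most $\varepsilon^2A_r\cdot(1+3\varepsilon)A_r\le2\varepsilon^2A_r^2$. Hence
$$\mathbb E[(L_r-A_r)^+\mid M,Z_t]\le(3\varepsilon+\varepsilon^2+\sqrt2\,\varepsilon)A_r\le5\varepsilon A_r.$$
Given all the draws, resource $r$ marks a position with probability at most $(L_r-A_r)^+/A_r$. Each position uses two resources. ∎

**Theorem 1.** *For every fixed $\varepsilon>0$, and for all utilities, budgets and $\tau$, we can compute a randomized assignment that guarantees $(1-\varepsilon)\mathrm{OPT}$.*

- *In cases (a), (b) and (c), computing it and sampling from it take polynomial time.*
- *For arbitrary proficiencies and capacities, under either rule, they take $\exp(O_\varepsilon(\log^3 2mn))$ times a polynomial in the input size.*

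*Under voting the computation succeeds with probability at least $0.99$. Otherwise it always succeeds.*

*Proof.* Fix a survivor set with counts $k$, and take $k'\in\mathcal K$ from Proposition 4. By Propositions 7 and 3, Algorithm 1 earns at least
$$(1-\varphi(10\varepsilon))\sum_{M,t,z}F_t(z,k)y_{Mtz}\ \ge\ (1-\varphi(10\varepsilon))(1-\varphi(\varepsilon))\sum_{M,t,z}F_t(z,k')y_{Mtz}.$$
By Propositions 6 and 2, this is $1-o_\varepsilon(1)$ times the original optimum. We run the algorithm with a sufficiently smaller $\varepsilon$.

The coefficients $F_t(z,k)$ are obtained as follows. The numbers $H_i$ of surviving team members of each type are independent hypergeometric variables.

- In case (c), convolve them within each skill class and sum over at most $(n+1)^q$ outcomes.
- Under completion, $F_t(z,k)=u_t(1-\prod_i\mathbb E(1-p_i)^{H_i})$.
- Under voting, $\mathbb Ef_t(S\cap R)$ is zero if $z_ik_i=0$ for all $i$, and is at least $1/(2n)$ otherwise. Simulation therefore estimates all coefficients within a factor $1\pm\varepsilon$, with probability $0.99$ and polynomial overhead. This costs another factor $1-O(\varepsilon)$.

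There are at most $(m|\mathcal Z|+1)^b$ modes, so (2) has size $n^{O(1)}(2m\cdot2^{d})^{O_\varepsilon(b)}$. In cases (a) and (c), $d=O_\varepsilon(\log2m)$ and $\nu=O_\varepsilon(1)$. In case (b), $d=O_\varepsilon(\log2mn)$, and either $\nu=0$ or $m<\varepsilon^{-2}$. Thus $b=O_\varepsilon(1)$ and the size is polynomial in all three cases. In general, $d=O_\varepsilon(\log^22mn)$ and $b=O_\varepsilon(\log2mn)$. ∎

The dependence on $1/\varepsilon$ is unlikely to be made polynomial.

**Proposition 8.** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial approximation scheme under completion, even if all $p_w\ge1/2$.*

*Proof.* Take an instance of 3-Partition [16], with $3m$ integers $a_w\in(D/4,D/2)$ of sum $mD$, written in unary. Use $m$ unit tasks and put $\tau=0$, $c_w=1$, $B=3m$ and $1-p_w=2^{-4a_w/D}$. An assignment loses $\sum_t2^{-4a(S_t)/D}$, where $a(S_t)=\sum_{w\in S_t}a_w$.

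The loss is $m/16$ if every team has sum $D$. Otherwise, comparing each term with the tangent at $D$ shows that it is at least $m/16+\Omega(D^{-2})$. Rounding the proficiencies to sufficiently fine inverse-polynomial precision preserves this gap. Sampling from the output of a fully polynomial scheme would thus find a partition with constant probability whenever one exists. ∎

## 4 Deterministic assignments

We now let the attacker see the assignment. With one worker per task, the decision problem is in NP. Replication moves it to the second level of the polynomial hierarchy. Since the input contains no graph, our reduction forces the defender to build one.

**Theorem 2.** *Under the completion rule, with rational data in binary, deciding whether $\mathrm{OPT}_{\rm det}\ge v$ is $\Sigma_2^p$-complete. This holds even if all $p_w\ge1/2$.*

*Proof.* Membership holds because $u(S,R)$ is computable in polynomial time. For hardness, let $\psi(x,x')$ be a 3-CNF formula with $C$ clauses, where $x=(x_1,\dots,x_\ell)$. It is $\Sigma_2^p$-complete to decide whether some $x$ makes $\psi(x,\cdot)$ unsatisfiable [17]. Put $\tau=C+2\ell$, repeating clauses if needed so that $\tau\ge4$.

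*Workers.* We use multiplicatively independent rational numbers, called generators, whose values are fixed below. Each *graph worker* $w$ fails with probability $1/\theta_w$, where $\theta_w$ is a product of two generators. The graph workers form gadgets, which share no generators.

- A clause gadget has one worker for each literal of the clause. It is labeled by that literal and has two private generators.
- The gadget of $x_i$ has generators $\alpha_0,\alpha_1,\beta_0,\beta_1,\beta_2$ and six workers $(a,j)\in\{0,1\}\times\mathbb Z_3$, with $\theta_{(a,j)}=\alpha_a\beta_j$. Workers $(0,0)$ and $(1,1)$ are labeled $x_i$. Workers $(1,0)$ and $(0,1)$ are labeled $\neg x_i$. The other two are unlabeled.

There are also $\tau$ *decoys*, each with capacity $m$ and failure probability $1/\rho$.

*Tasks.* We create the following tasks.

- An *edge task* of utility $\theta_w\theta_{w'}$ for every two labeled workers in different gadgets whose labels are not complementary.
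- Three *switch tasks* for each variable gadget, with utilities $\alpha_0\alpha_1\beta_j\beta_{j+1}$ for $j\in\mathbb Z_3$.
- One *universal task* of utility $\prod_w\theta_w$.

If these are $m_0$ tasks, we add tasks of utility $1$ until there are $m=9m_0^2$. The capacity of a graph worker is its number of edge tasks plus one, and plus one more if it lies in a variable gadget. Consequently
$$\prod_tu_t=\prod_w\theta_w^{c_w}.\tag{3}$$
The budget is large enough not to bind, and $v=\sum_tu_t-m$.

*Numbers.* Let $Y=(3m\tau)^2$, and let $G$ be the number of generators. For $0\le i\le G$ put
$$N_i=1+(4\tau GY^\tau+i)\,G!\sqrt Y.$$
These integers are coprime to $G!\sqrt Y$. A prime dividing two of them divides their difference, and hence $G!\sqrt Y$, so they are pairwise coprime. The generators $\sqrt Y\,N_i/N_0$, $1\le i\le G$, are therefore multiplicatively independent. Since $1\le N_i/N_0\le1+1/(4\tau Y^\tau)$, any product of $j\le\tau$ of the $\theta_w$ lies in $[Y^j,Y^j+1]$.

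By binary search, choose a rational $\rho$ with
$$Y^\tau+\Big(\tbinom\tau2-\tfrac34\Big)Y^2\ \le\ m\rho^\tau\ \le\ Y^\tau+\Big(\tbinom\tau2-\tfrac14\Big)Y^2.\tag{4}$$
All numbers have polynomial length. All proficiencies are at least $1/2$, because $\theta_w\ge Y$ and $\rho\ge Y/m$.

*The defender must build a graph.* We may assume that the decoys join every team. Write $S_t$ for the graph workers in team $t$. An attack on a set $X$ of graph workers and on $\tau-|X|$ decoys leaves $|X|$ decoys. The defender then receives $\sum_tu_t-\rho^{-|X|}\Phi(X)$, where
$$\Phi(X)=\sum_tu_t\prod_{w\in S_t\setminus X}\theta_w^{-1}.$$
The assignment therefore guarantees $v$ exactly when
$$\Phi(X)\le m\rho^{|X|}\quad\text{for all }|X|\le\tau.\tag{5}$$

By (3) and the AM–GM inequality, $\Phi(\emptyset)\ge m$. Equality holds exactly when all graph workers are at full capacity and $u_t=\prod_{w\in S_t}\theta_w$ for every $t$. By independence of the generators, this determines all teams except those of the switch tasks.

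Switch task $j$ receives either $\{(0,j),(1,j+1)\}$ or $\{(1,j),(0,j+1)\}$. Each of the six workers must serve exactly one switch task, so all three tasks take the first form or all take the second. We read these choices as $x_i$ being true or false. Thus the assignments satisfying (5) for $X=\emptyset$ correspond exactly to the truth assignments $x$.

Let $\Gamma_x$ be the graph whose edges are the teams of the edge and switch tasks. A clique contains at most one worker per clause gadget and two per variable gadget. Unlabeled workers have degree one. A clique of size $\tau$ must therefore contain the pair labeled by the chosen value of each $x_i$, together with consistent literals from all clauses. It follows that $\Gamma_x$ has a $\tau$-clique if and only if $\psi(x,\cdot)$ is satisfiable.

*The attacker must find a clique.* For the assignment corresponding to $x$, we have $\Phi(X)=\sum_t\prod_{w\in S_t\cap X}\theta_w$. If $|X|=j\ge1$ and $X$ spans $e(X)$ edges, then
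$$Y^j+e(X)Y^2\le\Phi(X)\le Y^j+e(X)Y^2+2mY.\tag{6}$$
By (4), $m\rho^j\ge m^{1-j/\tau}Y^j$. There are three cases.

- If $j\le2$, then $\Phi(X)\le m_0(Y^j+1)+m\le3m_0Y^j=\sqrt m\,Y^j$. Since $\tau\ge4$, (5) holds.
- If $3\le j<\tau$, then $\Phi(X)\le(1+3m/Y)Y^j\le(1+1/\tau)Y^j\le m^{1/\tau}Y^j$. Again (5) holds.
- If $j=\tau$, then (4), (6) and $2mY\le Y^2/4$ show that (5) holds exactly when $e(X)<\binom\tau2$.

Hence the defender can guarantee $v$ exactly when some $\Gamma_x$ has no $\tau$-clique. ∎

Adding tasks of utility zero shows that Theorem 2 also holds under the restriction $B\le m$ of [1].

Despite this hardness, program (2) yields good deterministic assignments. The tasks themselves can act as independent samples from the randomized strategy. Let
$$\Lambda=\lceil3\varepsilon^{-2}\ln(20(n+1))\rceil,\qquad\bar y_{tz}=\sum_My_{Mtz}.$$

---

**Algorithm 2: Deterministic assignment**

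1. Solve (2), and independently for each task draw $Z_t$ from $\bar y_t$.
2. Set $Z_t=0$ if $Z_{tr}>A_r/\Lambda$ for some $r$. Independently, set $Z_t=0$ with probability $6\varepsilon$.
3. For each type with $c_i\ge\Lambda$, give each task the first $Z_{ti}$ workers of its own independent random ordering of the type.
4. For each type with $c_i<\Lambda$, concatenate $c_i$ independent random orderings and give the tasks consecutive segments of lengths $Z_{ti}$. Cancel every task whose segment meets two orderings.
5. Return the assignment if it is well defined and feasible, and the empty assignment otherwise.

---

**Theorem 3.** *In cases (a), (b) and (c), for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a single assignment $S$ such that, with probability at least $3/4$,*
$$\min_Ru(S,R)\ \ge\ (1-\varepsilon)\mathrm{OPT}-O_\varepsilon\Big(u_{\max}\big(\ln\tbinom n\tau+\ln^22n\big)\Big).$$
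*In particular, $S$ is a $(1-2\varepsilon)$-approximation of $\mathrm{OPT}_{\rm det}$ whenever $\mathrm{OPT}_{\rm det}/u_{\max}$ is at least a sufficiently large constant times $\ln\binom n\tau+\ln^22n$.*

*Proof.* We use three facts about negative association [18, 19]. A uniformly random ordering of fixed numbers is negatively associated. The property is preserved by independent unions and by nondecreasing functions of disjoint sets of variables. Chernoff bounds hold for negatively associated variables. In particular, if $X$ is a sum of such variables in $[0,u_{\max}]$ and $\lambda=\ln(20\binom n\tau)$, then
$$\Pr\big[X<(1-\varepsilon)\mathbb EX-u_{\max}\lambda/\varepsilon\big]\le e^{-\lambda}.\tag{7}$$

Let $\nu'$ be the number of types with $c_i<\Lambda$. In cases (a) and (c), Proposition 2 gives $\nu'=O_\varepsilon(\log\Lambda)$. In case (b), either $\nu'=0$, or $m<\Lambda$ and the theorem is trivial. We may thus assume $\Lambda(\nu'+1)=O_\varepsilon(\ln^22n)$.

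*Feasibility.* After Step 2, $\sum_tZ_{tr}$ has mean at most $(1-3\varepsilon)A_r$ and independent terms in $[0,A_r/\Lambda]$. It exceeds $(1-2\varepsilon)A_r$ with probability at most $e^{-\varepsilon^2\Lambda/3}$. With probability at least $19/20$, this happens for none of the $d+1$ resources. The budget then holds, and Step 4 is well defined and respects the capacities.

Given such $Z$, the load of a worker in Step 3 is a sum of independent indicators with mean at most $(1-2\varepsilon)c_i$. Since $c_i\ge\Lambda$, all these loads are within capacity with probability at least $19/20$.

*Value of the plan.* As in the proof of Theorem 1, every count vector $k$ with $|k|=n-\tau$ satisfies
$$\sum_{t,z}F_t(z,k)\bar y_{tz}\ge(1-o_\varepsilon(1))\mathrm{OPT}.$$
Only the budget and the $\nu'$ types of small capacity can trigger the first test in Step 2. Each does so for at most $2\Lambda$ tasks in expectation. Therefore
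$$\mathbb E\sum_tF_t(Z_t,k)\ge(1-o_\varepsilon(1))\mathrm{OPT}-2\Lambda(\nu'+1)u_{\max}.$$
There are at most $\binom n\tau$ such vectors $k$. With probability at least $19/20$, the deviation in (7) occurs for none of the sums $\sum_tF_t(Z_t,k)$.

*Value of the assignment.* Fix $Z$. Step 4 cancels a fixed set of at most $\Lambda\nu'$ tasks, each worth at most $u_{\max}$. Now fix a survivor set $R$ with counts $k$. For every position of every random ordering, consider the indicator that its worker lies in $R$. These indicators are negatively associated.

For a task that is not canceled, $u_tf_t(S_t\cap R)$ is a nondecreasing function of the indicators of its own positions, and its mean is $F_t(Z_t,k)$. Different tasks use disjoint positions, so (7) applies to $u(S,R)$. With probability at least $19/20$, the deviation occurs for none of the $\binom n\tau$ survivor sets.

The failure probabilities, including that of estimating the coefficients, sum to at most $0.21$. The additive losses sum to $O_\varepsilon(u_{\max}(\lambda+\ln^22n))$. Running the algorithm with a sufficiently smaller $\varepsilon$ proves the bound. The final claim follows from $\mathrm{OPT}\ge\mathrm{OPT}_{\rm det}$. ∎

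## 5 Conclusion

We studied adversarial task assignment with replication, any budget, and any number of attacks. In cases (a)–(c), a defender who can hide the realized assignment can compute a near-optimal commitment in polynomial time, without solving the attacker's problem for an arbitrary assignment. For visible assignments, exact optimization under the completion rule is $\Sigma_2^p$-complete. In the same three cases, near-optimal visible assignments can still be found when individual tasks are sufficiently small.

Two gaps remain. When both proficiencies and capacities are unrestricted, our running time is only quasi-polynomial. For visible assignments, we do not remove the additive term of Theorem 3. The exponents of our algorithms also grow quickly with $1/\varepsilon$, and we have not evaluated them experimentally.

## References

[1] C. Hajaj and Y. Vorobeychik. Adversarial task assignment. arXiv:1804.11221, 2018.

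[2] C. Hajaj and Y. Vorobeychik. Adversarial task allocation. arXiv:1709.00358, 2017.

[3] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. *SODA*, 2017.

[4] R. Schwartz and P. Tokekar. Robust multi-agent task assignment in failure-prone and adversarial environments. arXiv:2007.00100, 2020.

[5] D. Chakrabarty, R. Krishnaswamy, and A. Kumar. The heterogeneous capacitated $k$-center problem. arXiv:1611.07414, 2016.

[6] J. B. Orlin, A. S. Schulz, and R. Udwani. Robust monotone submodular function maximization. *IPCO*, 2016.

[7] A. Krause, A. Roper, and D. Golovin. Randomized sensing in adversarial environments. *IJCAI*, 2011.

[8] C. Wang and C. Wang. Randomized max-vertex-coverage interdiction under matroid constraints. arXiv:2605.10526, 2026.

[9] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

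[10] D. Korzhyk, V. Conitzer, and R. Parr. Complexity of computing optimal Stackelberg strategies in security resource allocation games. *AAAI*, 2010.

[11] P. W. L. Fong. Results in workflow resiliency: Complexity, new formulation, and ASP encoding. arXiv:1809.10106, 2018.

[12] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 2005.

[13] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

[14] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

[15] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 1982.

[16] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

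[17] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 1976.

[18] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

[19] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.
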